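# Efficient Meta-learning of Densely Connected ReLU Representations of Any Depth at the Minimax Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Few-shot learning relies on a neural representation shared by many small tasks. When the representation is linear, alternating minimization is known to be both efficient and nearly optimal. Thekumparampil, Jain, Netrapalli and Oh asked whether such guarantees are possible in the non-linear case. We obtain them for densely connected ReLU networks of arbitrary depth, with $d$ inputs and $r\le d$ hidden units, all of which are read by the task heads. Under non-degeneracy and task diversity conditions, a polynomial-time algorithm recovers every weight of the network from eight noisy samples per task. The weights need not be random, the inputs need not be Gaussian, and no two tasks share an input. With $t$ tasks of $m\ge\mathrm{poly}(r)$ samples, an alternating refinement then attains the excess risk $O(\sigma^2dr/mt)$, which is minimax optimal up to an absolute constant. Without diverse tasks, learning the same networks on the same inputs is as hard as learning DNF formulas.

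## 1 Introduction

Meta-representation learning fits many tasks with one feature map $f_U:\mathbb R^d\to\mathbb R^r$ and a separate linear head for each task. No task has enough data to determine $f_U$. The hope is that $t$ tasks with $m$ samples each are worth as much as $mt$ pooled samples.

Thekumparampil et al. [1] confirmed this for $f_U(x)=U^\top x$. Their alternating algorithm, started from a moment estimate, has squared error $\widetilde O(\sigma^2dr/mt)$, with $m$ nearly independent of $d$. The methods that motivated their work use deep networks, and they left the non-linear problem open.

There are two obstacles. Learning a ReLU network is computationally hard even from a single task with many samples. Moreover, a few-shot sample shows only one noisy projection of $f_U(x)$, in a direction that is itself unknown.

**Contributions.** We overcome both obstacles for networks in which a unit may read the input and all earlier units, and the heads read all units.

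- *Recovery at any depth.* Eight samples per task suffice to recover the weights, and with them the wiring, in polynomial time (Theorem 1).
- *Optimal rate.* An alternating refinement has excess risk $O(\sigma^2dr/mt)$. The required $m$ does not depend on $d$, on $t$, or on the target accuracy (Theorem 2). A matching lower bound holds (Proposition 4).
- *Gaussian inputs.* For Gaussian inputs and heads, our conditions hold for every well-conditioned network whose units are neither almost always on nor almost always off. Then $\widetilde O(d)\,\mathrm{poly}(r)$ tasks suffice (Corollary 3).
- *Diversity is needed for computation.* With identical heads the problem is as hard as learning DNF formulas, already at depth three (Proposition 5).

The starting point is that a ReLU unit with output $f_j$ and pre-activation $s_j$ satisfies $f_j(f_j-s_j)=0$. This equation is quadratic in $(f,x)$, however deep the unit lies. We show that these $r$ equations span all quadratic relations, with a polynomial spectral gap. We also show that few-shot tasks determine the fourth moments of $(f(x),x)$ in an unknown basis. The network can then be read off a null space. All layers are recovered at once, so errors do not compound with depth.

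**Notations:** $\|A\|$, $\|A\|_F$, $\sigma_r(A)$ and $A^\dagger$ are the spectral norm, Frobenius norm, $r$-th singular value and pseudoinverse. For a random vector, $\|X\|_q=(\mathbb E\|X\|^q)^{1/q}$. We write $s^+=\max(s,0)$ and $s^-=\max(-s,0)$, entrywise. For a polynomial $Q$, $\|Q\|_{\rm coef}$ is the Euclidean norm of its coefficients. A *gate matrix* is a diagonal matrix with entries in $[0,1]$. The letter $c$ denotes a sufficiently large absolute constant.

### 1.1 Related work

**Linear representations.** Efficient estimators of a shared subspace are given in [1, 2], and later work sharpens the rates and algorithms [3, 4, 5]. Collins et al. [6] train a two-layer ReLU network on many tasks, but the object they recover is again a linear projection.

**Non-linear representations.** Guarantees for general representation classes [7, 8] concern a global minimizer of the empirical risk, which is not known to be efficiently computable. They also contain a term of order $\sigma^2r/m$ that does not decrease with $t$.

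**Learning ReLU networks.** Positive sums of ReLUs were recently shown to be learnable in polynomial time under Gaussian inputs [9, 10]. Signed sums are cryptographically hard [11], and so are smoothed networks of depth three [12]. Closest to our Theorem 1 are [13] and [14]. They recover one hidden layer when all outputs are observed on each input, under Gaussian and symmetric inputs respectively. The plan of linearizing a quadratic test for single neurons and then diagonalizing its null space is due to Ge et al. [14]. Their test relies on the symmetry of the inputs, which is lost after one layer.

**Other borrowed ideas.** The quadratic ReLU identity is standard in network verification [15], and vanishing polynomials are used in subspace clustering [16]. Products of independent samples from one task appear in [17]. We also use Jennrich's algorithm (see [18]), score functions [19], variable projection [20], the monotonicity condition of [21], and the task selection rule of [1].

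## 2 Problem Formulation: Meta-learning of a Shared Deep Representation

Let $2\le r\le d$. A network is a matrix $U=[C,W,b]$, where $C\in\mathbb R^{r\times r}$ has zero diagonal, $W\in\mathbb R^{r\times d}$ has rows $w_j$, and $b\in\mathbb R^r$. It computes
$$s_U(x)=Cf_U(x)+Wx+b,\qquad f_U(x)=s_U(x)^+. \tag{1}$$

The true network $U^*$ is feedforward: $C^*$ is strictly lower triangular in some order of the units, unknown to the learner. Its depth can be as large as $r$. This is the connection pattern of densely connected networks [22]. We write $f^*,s^*$ for $f_{U^*},s_{U^*}$.

Task $i\in[t]$ has a head $v^{(i)}\in\mathbb R^r$ and $m$ samples
$$y^{(i)}_l=\langle v^{(i)},f^*(x^{(i)}_l)\rangle+\varepsilon^{(i)}_l. \tag{2}$$

One known number $B\ge2$ bounds all the condition numbers below. A random vector $X$ is *light* if $\|\langle a,X\rangle\|_q\le Bq$ for all unit vectors $a$ and all $q\ge1$.

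**Assumptions 1 (Data).** *The heads are i.i.d. copies of a light vector $v$. The inputs are i.i.d. copies of a light vector $x=x_0+\tau\zeta$, where $\zeta\sim\mathcal N(0,I)$ is independent of $x_0$ and $\tau\ge1/B$. The noise is i.i.d. $\mathcal N(0,\sigma^2)$ with $\sigma\le B$. Heads, inputs and noise are independent.*

The laws of $x_0$ and $v$ and the value of $\sigma$ need not be known.

**Assumptions 2 (Network).**
*(i) $\|U^*\|\le B$, $\sigma_r(W^*)\ge1/B$, and $\|(I-C^*D)^{-1}\|\le B$ for every gate matrix $D$.*
*(ii) For all $j\ne k$, each of the four sign patterns of $(s_j^*(x),s_k^*(x))$ has probability at least $1/B$.*

The last bound in (i) says that perturbations do not explode inside the network. The norm in question is at most $L$ for a chain of $L$ layers with weight matrices of norm at most one. It is at most $e^\kappa$ under the residual scaling, in which every layer-to-layer block of $C^*$ has norm at most $\kappa/L$.

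**Assumptions 3 (Task diversity).**
*(i) $\mathbb E\,Q(v)^2\ge\|Q\|_{\rm coef}^2/B$ for every polynomial $Q$ of degree at most four.*
*(ii) Each input comes with an observed light vector $g\in\mathbb R^d$, called the probe, such that $\sigma_r(\mathbb E[g f^*(x)^\top])\ge1/B$. The pairs $(x,g)$ are i.i.d. and independent of heads and noise.*

The diversity condition of [1] corresponds to (i) for linear $Q$. The degree-four version holds for Gaussian heads, and for any light heads perturbed by Gaussian noise of inverse-polynomial variance.

Part (ii) says that different heads have different correlations $\mathbb E[yg]$. The default probe is $g=x$. If $I-(C^*+C^{*\top})/2\succeq I/B$, then under any law of $x_0$ both the score function of $x$ and the perturbation $\zeta$ are probes, whenever they are available (Lemma C.1).

We measure a representation by the excess risk of its best head on a new task:
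$$\mathcal R(U)=\mathbb E_v\min_{a\in\mathbb R^r}\mathbb E_x\big(\langle v,f^*(x)\rangle-\langle a,f_U(x)\rangle\big)^2. \tag{3}$$

Permuting the units, or multiplying them by positive constants, does not change (3). We normalize $\mathbb Ef_j^*=1$. By Lemma D.1, this replaces $B$ by at most a polynomial in $r$ and $B$.

## 3 Method of moments and alternating minimization

Fix $\Pi\in\mathbb R^{r\times d}$ and define
$$A=\Pi\,\mathbb E[gf^{*\top}],\qquad \alpha=Av,\qquad z(x)=A^{-\top}f^*(x).$$
Then $y=\langle\alpha,z(x)\rangle+\varepsilon$, and $y\,\Pi g$ is an unbiased estimate of $\alpha$. Let $\psi(\alpha)$ list the monomials of degree at most four in $\alpha$.

Algorithm 1 regresses powers of $y$ on $\psi(\alpha)$ to obtain the moments of $(z,x)$. It then finds the quadratic polynomials that vanish on $(z,x)$.

---
**Algorithm 1** QuadMoM: recovering the network from its quadratic relations

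**Required**: eight samples from each task. Averages are over tasks.

1. Draw $\Pi$ with standard Gaussian entries. In each task set $\hat\alpha_l=y_l\Pi g_l$ for $l\in[8]$. Form $\hat\psi$ from $\hat\alpha_1,\dots,\hat\alpha_4$, using a different sample for each factor of a monomial. Form $\hat\psi'$ likewise from $\hat\alpha_5,\dots,\hat\alpha_8$.
2. For $0\le k\le4$ and each monomial $h(x)$ of degree at most $4-k$, compute
$$\hat c_{k,h}=\big(\mathrm{avg}\ \hat\psi\hat\psi'^\top\big)^{-1}\mathrm{avg}\big(\hat\psi\,y_5^k\,h(x_5)\big).$$
For each multi-index $\nu$ with $|\nu|=k$, estimate $\mathbb E[z^\nu h(x)]$ by $\hat c_{k,h}[\nu]/\binom k\nu$.
3. From these moments, estimate the form $Q\mapsto\mathbb E\,Q(z,x)^2$ on polynomials of degree at most two. Let $\hat Q_1,\dots,\hat Q_r$ be its bottom $r$ orthonormal eigenvectors.
4. Take two independent standard Gaussian combinations of the $\hat Q_l$. Let $T,T'\in\mathbb R^{r\times d}$ hold their coefficients on the monomials $z_ax_e$. Let $\hat a_1,\dots,\hat a_r$ be the eigenvectors of $TT'^\dagger$, scaled so that $\langle\hat a_j,\widehat{\mathbb Ez}\rangle=1$.
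5. Rewrite the $\hat Q_l$ in the variables $\phi_j=\langle\hat a_j,z\rangle$. For each $j$, take the combination whose coefficient on $\phi_k^2$ is $\mathbf 1\{k=j\}$. Its coefficients on $\phi_j\phi_k$ ($k\ne j$), $\phi_jx_e$ and $\phi_j$ define $-C_{jk}$, $-W_{je}$ and $-b_j$.
6. **return** $U=[C,W,b]$

---

### 3.1 Alternating refinement

A moment estimate has non-zero error even when $\sigma=0$, so we refine it. Let $\xi_U=(f_U(x),x,1)$ and $D_U=\mathrm{diag}(\mathbf 1\{s_U(x)>0\})$. The derivative of $f_U(x)$ in a direction $\Delta$ is
$$J_U\Delta=D_U(I-CD_U)^{-1}\Delta\,\xi_U. \tag{4}$$

Given an initial point $U_0$ with input weights $w_j^0$, we search over the convex set
$$\Theta=\{U:\ \mathrm{diag}\,C=0,\ \ \langle w_j-w_j^0,w_j^0\rangle=0\ \ \forall j,\ \ \|U-U_0\|_F\le\delta\}.$$
The linear constraints fix the scale of each unit. The radius $\delta$ and the threshold $\gamma$ below are fixed inverse polynomials in $r$ and $B$.

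---
**Algorithm 2** AltMinGN: alternating minimization with Gauss–Newton steps

**Required**: $U_0$, the number of steps $K$, and $t$ tasks, each split into two halves of $n=\lfloor m/2\rfloor$ samples.

1. Initialize $U\leftarrow U_0$.
2. **for** $1\le k\le K$, take $N_k=\lfloor t/(4(K-k+1)^2)\rfloor$ fresh tasks and **do**
   - For each task, let $\Phi$ have rows $f_U(x)^\top$ over the first half, with labels $y$. Set $\hat v=\Phi^\dagger y$ if $\Phi^\top\Phi/n\succeq\gamma I$, and $\hat v=0$ otherwise.
   - Using the second halves, set
$$U\leftarrow\arg\min_{U'\in\Theta}\sum_i\min_{a\in\mathbb R^r}\sum_l\Big(y_l^{(i)}-\langle a,f_U(x_l^{(i)})\rangle-\big\langle\hat v^{(i)},J_U(U'-U)(x_l^{(i)})\big\rangle\Big)^2.$$
3. **return** $U$

---

**Run-time**: Algorithm 1 performs linear algebra on matrices of size $\mathrm{poly}(d)$. Each update in Algorithm 2 is a least-squares problem over a ball. An iterate may contain small feedback weights, in which case (1) is solved by a geometrically convergent iteration (Lemma D.1). We count arithmetic operations and ignore exponentially small numerical errors. Both algorithms then take time $\mathrm{poly}(d,m,t)$.

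## 4 Statistical guarantees

**Theorem 1.** *Let Assumptions 1–3 hold, let $0<\epsilon<1$, and suppose that*
$$m\ge8,\qquad t\ge(dB)^c/\epsilon^2.$$
*With probability at least $0.95$, QuadMoM returns $U$ with $\|U-U^*\|_F\le\epsilon$, up to a permutation of the units.*

**Theorem 2.** *Let Assumptions 1 and 2 hold, with $\mathbb Evv^\top\succeq I/B$. Suppose that*
$$\|U_0-U^*\|_F\le(rB)^{-c},\qquad m\ge(rB)^c,\qquad t\ge d\,(rBK\log d)^c.$$
*With probability at least $0.95$, AltMinGN returns $U$ with*
$$\mathcal R(U)\le c\Big(\frac{\sigma^2dr}{mt}+4^{-K}\Big). \tag{5}$$

**Remark 1 (Initialization)**: Run QuadMoM on half of the tasks and AltMinGN on the rest. Under Assumptions 1–3, this gives (5) with probability $0.9$ once $m\ge\mathrm{poly}(r,B)$ and $t\ge\mathrm{poly}(d,B,K)$. No warm start is assumed. The depth affects the result only through $B$, and the constant in (5) does not depend on $B$.

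**Remark 2 (Sign patterns)**: Assumption 2(ii) is close to necessary for recovering the weights. Let unit $k$ precede unit $j$.

- If they are never both active, decreasing $C_{jk}$ changes nothing.
- If $j$ is active only when $k$ is, subtracting $s_k^-=f_k-s_k$ from $s_j$ changes nothing.
- If $k$ is active only when $j$ is, adding $f_k$ to $s_j$ replaces $f_j$ by $f_j+f_k$. Later units and the heads can undo this change.

Thus three of the four patterns are required for identifiability.

The next result takes the Gaussian inputs and heads of the running example in [1].

**Corollary 3.** *Fix $\kappa\ge1$. Let $x\sim\mathcal N(0,I)$ and $v\sim\mathcal N(0,I/r)$. Let $U^*$ be any feedforward network, of any depth, such that:*

- *$\|C^*\|\le\kappa$ and $I-(C^*+C^{*\top})/2\succeq I/\kappa$;*
- *the $r$ singular values of $W^*$ lie in $[1/\kappa,\kappa]$;*
- *every unit is active with probability in $[p,1-p]$.*

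*Then a polynomial-time algorithm achieves (5) with probability $0.9$ whenever*
$$m\ge\mathrm{poly}(r,1/p,\sigma),\qquad t\ge d\cdot\mathrm{poly}(r,1/p,\sigma,K,\log d).$$
*The polynomials depend only on $\kappa$.*

The rate cannot be improved, even at depth one.

**Proposition 4.** *In the setting of Corollary 3 with $\kappa=2$ and $p=1/2$, let $d\ge2r$, $r(d-r)\ge32$ and $mt\ge\sigma^2r^2d$. For every estimator that outputs $r$ features, there is a network on which its excess risk is $\Omega(\sigma^2dr/mt)$ with probability at least $1/2$.*

Our conditions on the network and the inputs do not by themselves make the problem easy.

**Proposition 5.** *Consider networks of depth three that satisfy Assumptions 1, 2 and 3(ii), with all heads equal. If the common regression function can be learned to mean squared error $\epsilon$ in time $\mathrm{poly}(d,B,1/\epsilon)$, then DNF formulas are PAC learnable in polynomial time under every distribution.*

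Such a DNF learner cannot exist if there are local pseudorandom generators with polynomial stretch [23].

Theorems 1 and 2 are proved in Appendices A and B. The other three results are proved in Appendix C.

### 4.1 Sample complexity comparison

To our knowledge, Theorems 1 and 2 give the first polynomial-time method that learns a deep representation from few-shot tasks at the optimal rate. Corollary 3 has the same form as the linear guarantee of [1]: polynomially many samples per task in $r$, a number of tasks nearly linear in $d$, and an error proportional to $\sigma^2$.

Table 1: Guarantees for well-conditioned instances. Here $\mathrm{comp}$ is the complexity of the representation class.

| Analysis | Representation | Samples per task | Squared error | Tractable? |
|---|---|---|---|---|
| AltMinGD [1] | linear | $\widetilde O(r^2\log t)$ | $\widetilde O(\sigma^2dr/mt)$ | Yes |
| ERM [8] | general | must grow for the bound to vanish | $\widetilde O(\sigma^2r/m+\sigma^2\mathrm{comp}/mt)$ | Not known |
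| [13, 14] | one hidden layer | all tasks label every input | inverse polynomial | Yes |
| Theorem 1 | any depth | $8$ | $\mathrm{poly}(d)/t$ | Yes |
| Theorem 2 | any depth | $\mathrm{poly}(r)$ | $O(\sigma^2dr/mt)$ | Yes |
| Lower bound (Proposition 4) | one hidden layer | any | $\Omega(\sigma^2dr/mt)$ | – |

## 5 Conclusion

Diverse few-shot tasks allow a densely connected ReLU network of any depth to be learned in polynomial time at the minimax rate. A single task on the same network can be intractable.

The results have four limitations. (i) The heads must read all hidden units, and the input weights must have rank $r$. (ii) Our diversity condition is stronger than that of [1] and requires a probe. (iii) The polynomials are large, and we do not determine the optimal dependence of $m$ on $r$. (iv) The refinement starts from a moment estimate, not from a random point.

It remains open whether second-order diversity suffices at large depth, and whether the method extends to $r>d$.

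## References

[1] K. K. Thekumparampil, P. Jain, P. Netrapalli, S. Oh. Statistically and computationally efficient linear meta-representation learning. NeurIPS 2021.

[2] N. Tripuraneni, C. Jin, M. Jordan. Provable meta-learning of linear representations. ICML 2021.

[3] X. Niu, L. Su, J. Xu, P. Yang. Learning with shared representations: statistical rates and efficient algorithms. arXiv:2409.04919.

[4] T. Cai, A. Chakraborty, S. Kpotufe. The geometry of multitask learning: sharp rates for shared subspace estimation. arXiv:2610.40713.

[5] S. Ding, F. Du, C. Fang. Near-optimal and efficient first-order algorithm for multi-task learning with shared linear representation. arXiv:2605.00473.

[6] L. Collins, H. Hassani, M. Soltanolkotabi, A. Mokhtari, S. Shakkottai. Provable multi-task representation learning by two-layer ReLU neural networks. ICML 2024.

[7] S. Du, W. Hu, S. Kakade, J. Lee, Q. Lei. Few-shot learning via learning the representation, provably. ICLR 2021.

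[8] T. Zhang, B. Lee, I. Ziemann, G. Pappas, N. Matni. Guarantees for nonlinear representation learning: non-identical covariates, dependent data, fewer samples. arXiv:2410.11227.

[9] I. Diakonikolas, J. Diakonikolas, P. Wang, N. Zarifis. Learning positive linear combinations of ReLUs in fully polynomial time. arXiv:2610.32940.

[10] Z. Zheng. Polynomial learning of positive ReLU networks under Gaussian inputs. arXiv:2610.25116.

[11] S. Li, I. Zadik, M. Zampetakis. On the hardness of learning one hidden layer neural networks. arXiv:2410.03477.

[12] A. Daniely, N. Srebro, G. Vardi. Computational complexity of learning neural networks: smoothness and degeneracy. NeurIPS 2023.

[13] A. Bakshi, R. Jayaram, D. Woodruff. Learning two layer rectified neural networks in polynomial time. COLT 2019.

[14] R. Ge, R. Kuditipudi, Z. Li, X. Wang. Learning two-layer neural networks with symmetric inputs. ICLR 2019.

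[15] A. Raghunathan, J. Steinhardt, P. Liang. Semidefinite relaxations for certifying robustness to adversarial examples. NeurIPS 2018.

[16] R. Vidal, Y. Ma, S. Sastry. Generalized principal component analysis. IEEE TPAMI, 2005.

[17] W. Kong, R. Somani, Z. Song, S. Kakade, S. Oh. Meta-learning for mixed linear regression. ICML 2020.

[18] A. Bhaskara, M. Charikar, A. Moitra, A. Vijayaraghavan. Smoothed analysis of tensor decompositions. STOC 2014.

[19] M. Janzamin, H. Sedghi, A. Anandkumar. Beating the perils of non-convexity: guaranteed training of neural networks using tensor methods. arXiv:1506.08473.

[20] L. Kaufman. A variable projection method for solving separable nonlinear least squares problems. BIT, 1975.

[21] E. Winston, J. Z. Kolter. Monotone operator equilibrium networks. NeurIPS 2020.

[22] G. Huang, Z. Liu, L. van der Maaten, K. Weinberger. Densely connected convolutional networks. CVPR 2017.

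[23] A. Daniely, G. Vardi. From local pseudorandom generators to hardness of learning. COLT 2021.

[24] J. Tropp. The expected norm of a sum of independent random matrices: an elementary approach. High Dimensional Probability VII, 2016.

# Appendix

Throughout, $P$ denotes a fixed polynomial in $(r,B)$ and $P_d$ a fixed polynomial in $(d,B)$. Both may change from line to line. **$P$ never depends on $d$.** We drop the star from $C,W,b,s,f$ when the true network is meant.

Let the columns of $O_\perp$ be an orthonormal basis of $\ker W$, and let $x_\perp=O_\perp^\top x$. We use two systems of coordinates:
$$\xi=(f,x,1),\qquad u=(s^+,s^-,x_\perp,1).$$
They are related linearly by
$$s^+=f,\qquad s^-=(I-C)f-Wx-b,\qquad x=W^\dagger\big((I-C)s^+-s^--b\big)+O_\perp x_\perp. \tag{6}$$
This linear map and its inverse have norm at most $P$.

A *cell* is a set of inputs with a fixed sign pattern of $s$. On each cell, $(s,x_\perp)$ is an affine coordinate system. Our main tool is Lemma D.2. It bounds the top-degree coefficients of a function that is polynomial on each cell by $P$ times its $L^2$ norm.

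## A Analysis of QuadMoM (Algorithm 1)

### A.1 Proof of Theorem 1

Write $\mathbb E[gf^\top]$ in its singular value decomposition. Then $A$ is an $r\times r$ standard Gaussian matrix times a matrix with singular values in $[1/P,P]$. So with probability $0.99$ the singular values of $A$ lie in $[1/P,P]$ and $\|\Pi\|\le P_d$. We condition on such a $\Pi$.

**Lemma A.1 (Moments).** *If $t\ge P_d$, then with probability $0.99$ Step 2 estimates all moments of $(z,x)$ of degree at most four to within $P_d/\sqrt t$.*

**Lemma A.2 (Quadratic relations).** *Regard $Q_j=f_j\,(f_j-(Cf)_j-\langle w_j,x\rangle-b_j)$ as a polynomial in $(z,x)$, and let $\mathcal Q=\mathrm{span}\{Q_j\}$. Every member of $\mathcal Q$ vanishes on the data. Every polynomial $Q$ of degree at most two satisfies*
$$\min_{Q'\in\mathcal Q}\|Q-Q'\|_{\rm coef}\le P_d\,\|Q(z(x),x)\|_2.$$

**Lemma A.3 (Decoding).** *If the moments have error at most $\eta\le1/P_d$, then with probability $0.99$ Steps 3–5 return $U^*$ to within $P_d\,\eta$, up to a permutation of the units.*

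The theorem follows from Lemmas A.1 and A.3 with $\eta=P_d/\sqrt t$. ∎

### A.2 Analysis of the moment estimates

*Proof of Lemma A.1.* Given the head, the samples are independent and $\mathbb E[\hat\alpha_l\mid v]=\alpha$. Hence $\mathbb E[\hat\psi\mid v]=\psi(\alpha)$, and
$$\mathbb E\hat\psi\hat\psi'^\top=\Gamma:=\mathbb E\psi(\alpha)\psi(\alpha)^\top.$$
The substitution $\alpha=Av$ changes the coefficient norm of a polynomial of degree at most four by a factor of at most $P$. Assumption 3(i) therefore gives $\Gamma\succeq I/P$.

Next,
$$\mathbb E[y^kh(x)\mid v]=\sum_{e=0}^k\binom ke\,\mathbb E[\varepsilon^{k-e}]\ \mathbb E_x\big[\langle\alpha,z\rangle^eh(x)\big]=\langle c_{k,h},\psi(\alpha)\rangle,$$
where $c_{k,h}$ does not depend on $v$. The noise affects only the terms of degree below $k$ in $\alpha$. Thus $c_{k,h}[\nu]=\binom k\nu\mathbb E[z^\nu h(x)]$ for $|\nu|=k$.

The fifth sample is independent of $\hat\psi$ given $v$. So $\mathbb E[\hat\psi\,y_5^kh(x_5)]=\Gamma c_{k,h}$.

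Step 2 averages at most $P_d$ scalar variables, and each has variance at most $P_d$ by Hölder's inequality. By Chebyshev's inequality, all the averages are within $P_d/\sqrt t$ of their means with probability $0.99$. Since $\Gamma\succeq I/P$, solving the linear systems preserves this bound. ∎

### A.3 Analysis of the quadratic relations

*Proof of Lemma A.2.* The change of variables from $(z,x,1)$ to $u$ distorts coefficient norms by at most $P_d$, so we work with $u$. There $Q_j=s_j^+s_j^-$, which vanishes identically on the data. Subtract multiples of these monomials from $Q$. It remains to bound all the other coefficients.

Take any other monomial of degree two. It involves at most two units, and it prescribes one sign for each. On the cells with those signs it equals, up to sign, the corresponding monomial in $(s,x_\perp)$. On all other cells it is zero.

Within one cell, distinct surviving monomials in $u$ give distinct monomials in $(s,x_\perp)$. By Assumption 2(ii), the cells on which our monomial survives have total probability at least $1/B$. Lemma D.2 with $k=2$ therefore bounds its coefficient by $P\|Q\|_2$.

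It follows that the quadratic part of $Q$ has $L^2$ norm at most $P_d\|Q\|_2$, and hence so does the affine part. Lemma D.2 with $k=1$, applied to the affine part, bounds the linear coefficients in the same way. The triangle inequality then bounds the constant term. ∎

### A.4 Analysis of the decoding steps

*Proof of Lemma A.3.* By Lemma A.2, the exact form in Step 3 has kernel $\mathcal Q$, and its other eigenvalues are at least $1/P_d$. By the Davis–Kahan theorem, $(\hat Q_l)$ is within $P_d\eta$ of an orthonormal basis $(\bar Q_l)$ of $\mathcal Q$.

Write $\bar Q_l=\sum_jR_{lj}Q_j$. In the coordinates $u$ the $Q_j$ are distinct monomials, so the singular values of $R$ lie in $[1/P_d,P_d]$.

We first run Steps 4 and 5 on $(\bar Q_l)$. The two random combinations are $\sum_j\rho_jQ_j$ and $\sum_j\rho_j'Q_j$, where $\rho,\rho'$ are independent $\mathcal N(0,R^\top R)$ vectors. Since $f=A^\top z$ and $W$ has full row rank,
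$$T=-A\,\mathrm{diag}(\rho)\,W,\qquad T'=-A\,\mathrm{diag}(\rho')\,W,\qquad TT'^\dagger=A\,\mathrm{diag}(\rho_j/\rho_j')\,A^{-1}.$$

With probability $0.99$, all $|\rho_j|$ and $|\rho_j'|$ lie in $[1/P_d,P_d]$ and the ratios $\rho_j/\rho'_j$ are $1/P_d$ apart. For the last claim, condition on $\rho'$. The difference of two ratios is then Gaussian with variance at least $1/P_d$.

So the eigenvectors are the columns $a_j$ of $A$. The scaling in Step 4 is the correct one, because $\langle a_j,\mathbb Ez\rangle=\mathbb Ef_j=1$. Hence $\phi=f$. As $C$ has zero diagonal, the coefficient of $f_k^2$ in $\bar Q_l$ is $R_{lk}$. Step 5 therefore inverts $R$, obtains $Q_j$, and reads off row $j$ of $U^*$.

It remains to check stability. The singular values of $T'$, $A$ and $R$ lie in $[1/P_d,P_d]$, and the eigenvalues of $TT'^\dagger$ are $1/P_d$ apart. By the Bauer–Fike theorem and continuity, after a perturbation of size $P_d\eta$ a small disc around each eigenvalue contains exactly one eigenvalue. That eigenvalue is real, since the matrix is real. Expanding its eigenvector in the basis $(a_j)$ shows that the eigenvector moves by at most $P_d\eta$. All remaining operations are products and inverses of matrices with the bounds above, so the output moves by at most $P_d\eta$. ∎

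## B Analysis of AltMinGN (Algorithm 2)

### B.1 Proof of Theorem 2

**Preliminaries:** Multiply unit $j$ of the true network by $\|w_j^0\|^2/\langle w_j^*,w_j^0\rangle$, and divide the $j$-th coordinate of the heads by the same factor. These factors are within $P\|U_0-U^*\|_F$ of one. Afterwards $U^*\in\Theta$, and $B$ has changed by at most a constant factor.

Let $\mathcal T$ be the space of directions allowed by the linear constraints of $\Theta$. Its dimension is $r(d+r-1)\le2dr$.

We write $\omega$ for any quantity bounded by $P(\delta^{1/8}+m^{-1/4})$. Only finitely many such quantities occur. We choose $\delta$ small and then $c$ large, so that each is at most $1/100$.

Lemma D.2, applied to $\langle a,f\rangle$, gives $\mathbb Eff^\top\succeq4\gamma I$ for some $\gamma=1/P$. This is the threshold used by the algorithm.

Write $J_*=J_{U^*}$. For $\Delta\in\mathcal T$, decompose
$$J_*\Delta=L_\Delta f+e_\Delta,\qquad\mathbb E[e_\Delta f^\top]=0,\qquad\text{and set}\quad|\Delta|^2=\mathbb E\langle v,e_\Delta(x)\rangle^2. \tag{7}$$

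**Lemma B.1 (Linearization).** *For $U,U'\in\Theta$ and $\Delta\in\mathcal T$,*
$$\|J_U\Delta\|_4\le P\|\Delta\|_F,\qquad\|f_{U'}-f_U\|_4\le P\|U'-U\|_F,$$
$$\|(J_U-J_*)\Delta\|_2\le\omega\|\Delta\|_F,\qquad\|f_{U'}-f_U-J_*(U'-U)\|_2\le\omega\|U'-U\|_F.$$

In particular, $\|L_\Delta\|\le P\|\Delta\|_F$ and $\|e_\Delta\|_4\le P\|\Delta\|_F$.

**Lemma B.2 (Curvature).** *For $\Delta\in\mathcal T$, $\ \|\Delta\|_F/P\le|\Delta|\le P\|\Delta\|_F$.*

**Lemma B.3 (Update on $V$).** *For fixed $U\in\Theta$, we have $\|\hat v-v\|_2\le\omega$, and $\|\hat v\|_q\le Pq^2$ for all $q\ge2$.*

**Lemma B.4 (Update on $U$).** *Fix $U\in\Theta$, and let $U^+$ be computed from $N\ge t/(8K^2)$ fresh tasks. There is an event $\mathcal G$ of probability at least $1-1/(40K)$ such that*
$$\mathbb E\big[\mathbf 1_{\mathcal G}\,|U^+-U^*|^2\big]\le\frac14|U-U^*|^2+\frac{8\sigma^2dr}{nN}.$$

The intersection of the $K$ events $\mathcal G$ has probability at least $39/40$. Unrolling Lemma B.4, the expectation of the final $|U-U^*|^2$ over this intersection is at most
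$$4^{-K}|U_0-U^*|^2+\sum_{k=1}^K4^{k-K}\,\frac{64\sigma^2dr\,(K-k+1)^2}{nt}=O\Big(4^{-K}+\frac{\sigma^2dr}{mt}\Big).$$
By Markov's inequality, a bound of the same order holds with probability $0.95$.

Finally, let $\Delta=U-U^*$ and use the head $a=v-L_\Delta^\top v$ in (3). Then
$$\langle a,f_U\rangle-\langle v,f\rangle=\langle v,e_\Delta\rangle+\langle v,f_U-f-J_*\Delta\rangle-\langle v,L_\Delta(f_U-f)\rangle.$$
By Lemmas B.1 and B.2, the last two terms have $L^2$ norm at most $\omega|\Delta|$. Hence $\mathcal R(U)\le4|\Delta|^2$, which proves (5). ∎

### B.2 Analysis of the local geometry

*Proof of Lemma B.1.* Let $C_U$ be the first block of $U$. At each input there is a gate matrix $\bar D$ with $f_{U'}-f_U=\bar D(s_{U'}-s_U)$. Subtracting the two copies of (1) gives
$$s_{U'}-s_U=(I-C_U\bar D)^{-1}(U'-U)\,\xi_{U'}. \tag{8}$$
Treating the rows of $\Delta$ separately, lightness gives $\|\Delta\xi_U\|_q\le Pq\|\Delta\|_F$. Together with (4), (8) and Lemma D.1, this proves the first two bounds. It also gives $\|s_U-s\|_2\le P\delta$.

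Let $E$ be the event that $\min_j|s_j|>\sqrt\delta$ and that $\|s_U-s\|$ and $\|s_{U'}-s\|$ are both below $\sqrt\delta$. By Lemma D.1 and Markov's inequality, $\Pr(E^c)\le P\sqrt\delta$.

On $E$ we have $D_U=\bar D=D_{U^*}$. There, each expression differs from its starred version only through $C_U-C$ and $f_U-f$ or $f_{U'}-f$. These differences contribute at most $P\delta$ times the norm of the direction. On $E^c$, Hölder's inequality and the $L^4$ bounds give a contribution of at most $P\delta^{1/8}$ times that norm. ∎

*Proof of Lemma B.2.* The upper bound follows from Lemma B.1. For the lower bound, put $L=L_\Delta$, $D=D_{U^*}$ and $\eta=\|e_\Delta\|_2$. Since $\mathbb Evv^\top\succeq I/B$, it is enough to show $\|\Delta\|_F\le P\eta$.

From $(I-DC)D=D(I-CD)$ we get
$$(I-DC)\,e_\Delta=D\Delta\xi-(I-DC)Lf.$$
Define the linear form $\ell_j(\xi)=(\Delta\xi-(I-C)Lf)_j$. Reading coordinate $j$ separately on $\{s_j<0\}$ and on $\{s_j>0\}$ gives
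$$\|\mathbf 1\{s_j<0\}(Lf)_j\|_2\le P\eta,\qquad\|\mathbf 1\{s_j>0\}\,\ell_j\|_2\le P\eta. \tag{9}$$
Both functions are affine on each cell.

In the first function, $s_k$ has coefficient $L_{jk}$ on the cells with $s_j<0<s_k$. Lemma D.2 gives $|L_{jk}|\le P\eta$ for all $k\ne j$.

For the second function, write $\ell_j$ in the coordinates $u$. Choose the basis $O_\perp$ so that at most one coordinate of $x_\perp$ occurs. Each variable other than $s_j^-$ survives on a union of cells in $\{s_j>0\}$ of probability at least $1/B$. By Lemma D.2, its coefficient is at most $P\eta$. There are at most $2r$ such variables, so by (9) the constant term is also at most $P\eta$.

By (6), for some scalar $\beta_j$ the coefficient vector of $\ell_j$ is therefore within $P\eta$ of that of
$$\beta_j\big(f_j-(Cf)_j-\langle w_j,x\rangle-b_j\big).$$

The $x$-coefficient vector of $\ell_j$ is orthogonal to $w_j^0$, because $\Delta\in\mathcal T$. Also $\langle w_j,w_j^0\rangle=\|w_j^0\|^2\ge1/P$. Hence $|\beta_j|\le P\eta$, and the whole coefficient vector of $\ell_j$ has norm at most $P\eta$.

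The coefficient of $f_j$ in $\ell_j$ is $-L_{jj}+\sum_{k\ne j}C_{jk}L_{kj}$, since the first block of $\Delta$ has zero diagonal. So $|L_{jj}|\le P\eta$ as well. Thus $\|L\|\le P\eta$, and the definition of $\ell_j$ gives $\|\Delta\|_F\le P\eta$. ∎

### B.3 Analysis of update on $V$

*Proof of Lemma B.3.* By Lemma B.1, $\mathbb Ef_Uf_U^\top\succeq2\gamma I$. Chebyshev's inequality in the Frobenius norm then gives
$$\Pr(\Phi^\top\Phi/n\not\succeq\gamma I)\le P/n. \tag{10}$$
This event is independent of $v$, so it contributes at most $P/n$ to $\mathbb E\|\hat v-v\|^2$.

Outside this event, $\|\hat v-v\|^2\le\|\Pi_\Phi(y-\Phi v)\|^2/(\gamma n)$, where $\Pi_\Phi$ projects onto the columns of $\Phi$. The entries of $y-\Phi v$ are $\varepsilon+\langle v,f-f_U\rangle$. The contribution is therefore at most $(\sigma^2r/n+P\delta^2)/\gamma$.

The moment bound follows from $\|\hat v\|^2\le\|y\|^2/(\gamma n)$. ∎

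No union bound over tasks is taken here, which is why $m$ does not depend on $t$.

### B.4 Analysis of update on $U$

*Proof of Lemma B.4.* For a function $h$, let $h(X)\in\mathbb R^n$ list its values on the second half of a task. Let $\Pi^\perp$ project onto the orthogonal complement of the columns of $f_U(X)$. Define $Z\Delta=\langle\hat v,J_U\Delta\rangle(X)$, and let $H=Z^\top\Pi^\perp Z/n$, an operator on $\mathcal T$.

*Step 1: the mean of $H$.* Let $|\Delta|=1$ and $h=\langle v,e_\Delta\rangle$. By Lemmas B.1–B.3 and the independence of the two halves,
$$\langle\hat v,J_U\Delta\rangle=h+\langle v,L_\Delta f_U\rangle+\mathrm{err},\qquad\|\mathrm{err}\|_2\le\omega.$$
The projection $\Pi^\perp$ removes the middle term, and $\mathbb E\|h(X)\|^2/n=1$.

If the empirical Gram matrix of $f_U(X)$ is at least $\gamma I$, then
$$\frac1n\|(I-\Pi^\perp)h(X)\|^2\le\frac1\gamma\Big\|\frac1n\sum_lf_U(x_l)h(x_l)\Big\|^2.$$
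Since $\mathbb E_x[fh]=0$, the right side has expectation at most $P(\delta^2+1/n)$. By (10) and Cauchy–Schwarz, the complementary event contributes at most $P/\sqrt n$. Therefore $\langle\Delta,\mathbb EH\,\Delta\rangle\ge|\Delta|^2/2$.

*Step 2: concentration.* We have $\mathrm{tr}\,H\le P\|\hat v\|^2\,n^{-1}\sum_l\|\xi_U(x_l)\|^2$, so $\|\mathrm{tr}\,H\|_q\le P\,d\,q^6$. For $\|\Delta\|_F=1$, Lemmas B.1 and B.3 give $\|\langle\Delta,H\Delta\rangle\|_2\le P$. Since $H^2\preceq(\mathrm{tr}\,H)H$, it follows that $\|\mathbb EH^2\|\le P\,d$.

By Lemma D.3, the average $\bar H$ over the batch satisfies
$$\big(\mathbb E\|\bar H-\mathbb EH\|^2\big)^{1/2}\le P\Big(\sqrt{\frac{d\log d}N}+\frac{d\log^7(dN)}N\Big).$$
Let $\mathcal G$ be the event that $\langle\Delta,\bar H\Delta\rangle\ge|\Delta|^2/4$ for all $\Delta\in\mathcal T$. By Step 1, Lemma B.2, Markov's inequality and the assumption on $t$, it has probability at least $1-1/(40K)$.

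*Step 3: least squares.* Put $\Delta^*=U^*-U$. In each task,
$$\Pi^\perp y=\Pi^\perp\big(Z\Delta^*+\beta(X)+\varepsilon\big),\qquad\beta=\langle v,f-f_U-J_U\Delta^*\rangle+\langle v-\hat v,J_U\Delta^*\rangle.$$
Lemmas B.1–B.3 give $\|\beta\|_2\le\omega|\Delta^*|$. The error in the head enters only multiplied by $\Delta^*$, so it causes no error floor.

Stack the operators $\Pi^\perp Z$ of the batch into $\mathcal X$, and let $\Pi_{\mathcal X}$ project onto its range. Then $\mathcal X(U^+-U)$ is the projection of the stacked vectors $\Pi^\perp y$ onto the convex set $\mathcal X(\Theta-U)$. This set lies in the range of $\mathcal X$ and contains $\mathcal X\Delta^*$. Projections onto convex sets are non-expansive, so
$$\|\mathcal X(U^+-U^*)\|\le\|\Pi_{\mathcal X}(\beta+\varepsilon)\|.$$

The noise in the second halves is independent of $\mathcal X$ and $\beta$. Hence
$$\mathbb E\|\mathcal X(U^+-U^*)\|^2\le2\sigma^2dr+nN\omega^2|\Delta^*|^2.$$
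On $\mathcal G$ we have $\|\mathcal X(U^+-U^*)\|^2\ge nN\,|U^+-U^*|^2/4$, and the lemma follows. ∎

## C Gaussian inputs and lower bounds

### C.1 Proof of Corollary 3

**Lemma C.1 (Probes).** *Let Assumptions 1 and 2 hold, and let $I-(C+C^\top)/2\succeq I/B$. Then $\zeta$ and $\mathbb E[\zeta\mid x]$ are probes, with $B$ replaced by $P$. The latter equals $-\tau\nabla\log p_x(x)$, where $p_x$ is the density of $x$.*

*Proof.* Both vectors are light and have the same correlation with $f$. Let $D=D_{U^*}$ and $M=D(I-CD)^{-1}$. Stein's identity gives $\mathbb E[f\zeta^\top]=\tau\,\mathbb E[M]\,W$.

For a vector $a$, let $h=Ma$. Then $h=Dh$ and $D(I-C)h=Da$. Hence
$$\langle a,Ma\rangle=\langle h,(I-C)h\rangle\ge\|h\|^2/B\ge\|Da\|^2/P.$$
Every unit is active with probability at least $1/B$, so $\sigma_r(\mathbb EM)\ge1/P$. ∎

We check the assumptions, before normalizing the units, with $B=\mathrm{poly}(r,1/p,\sigma)$. Constants in this proof may depend on $\kappa$.

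*Stability.* Suppose $h=CDh+e$ for a gate matrix $D$, and put $h'=Dh$. Then $\langle h',h-h'\rangle\ge0$, so $\langle h',(I-C)h'\rangle\le\langle h',e\rangle$. Thus $\|h'\|\le\kappa\|e\|$ and $\|(I-CD)^{-1}\|\le1+\kappa^2$. In particular, $s$ is $\Lambda$-Lipschitz with $\Lambda=\kappa(1+\kappa^2)$.

Gaussian concentration gives $\mathrm{Var}(s_j)\le\Lambda^2$. Since both signs have probability at least $p$, it also gives $|\mathbb Es_j|\le\Lambda\sqrt{2\log(1/p)}$. So $b=\mathbb Es-C\,\mathbb Ef$ is polynomially bounded.

*Sign patterns.* Let $j$ precede $k$, and put $\rho=\Lambda(2+\sqrt{2\log(1/p)})$. By Chebyshev's inequality, the set $E=\{|s_j|<\rho,\ |s_k|<\rho\}$ has probability at least $1/2$.

Translating $x$ by $\theta\,W^\dagger e_j$ adds exactly $\theta$ to $s_j$ and leaves earlier units unchanged. It changes $s_k$ by at most $\Lambda\kappa|\theta|$. Hence the four translations
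$$h=\pm\rho\,W^\dagger e_j\pm\rho(1+\Lambda\kappa)\,W^\dagger e_k$$
move $E$ into the four sign patterns. Cauchy–Schwarz gives $\Pr(E+h)\ge\Pr(E)^2e^{-\|h\|^2}\ge p^{O(1)}$.

*Diversity.* Assumption 3(i) holds because, in degree at most four, the change from monomials to Hermite polynomials in $\sqrt r\,v$ and its inverse have norm $\mathrm{poly}(r)$. Assumption 3(ii) holds with $g=x$ by Lemma C.1.

*Dimension reduction.* Let $G=\mathbb E[xf^\top]$. For two samples of one task, $S=y_1y_2\,x_1x_2^\top$ has mean $GG^\top/r$. By the proof of Lemma C.1, the range of this matrix is the row space of $W$, and its $r$-th eigenvalue is at least $1/P$.

Both $\|\mathbb ESS^\top\|$ and $\|\mathbb ES^\top S\|$ are at most $P\,d$, and $\|S\|_q\le P\,d\,q^6$. Apply Lemma D.3 and the Davis–Kahan theorem to the symmetrized average of $S$. With probability $0.99$, $d\cdot\mathrm{poly}(r,B,\log d,1/\eta)$ tasks give an orthonormal $\hat O\in\mathbb R^{d\times r}$ within $\eta$ of an orthonormal basis $O$ of that row space.

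As a function of $O^\top x$, the network satisfies our assumptions in dimension $r$. Run QuadMoM on fresh tasks, with $\hat O^\top x$ as both input and probe. The proof of Lemma A.1 applies unchanged and estimates the moments of $(z,\hat O^\top x)$. These are within $P\eta$ of the moments of $(z,O^\top x)$.

Lemma A.3 in dimension $r$ therefore returns $[C,WO,b]$ to within $P(\eta+t^{-1/2})$. Multiply the middle block by $\hat O^\top$. For a small enough $\eta=1/P$, the result is a valid initial point for Theorem 2. The total failure probability is at most $0.01+0.03+0.05$. ∎

### C.2 Proof of Proposition 4

Let $k=r(d-r)$. By the Varshamov–Gilbert bound, there are at least $2^{k/8}$ matrices $S\in\{\pm1\}^{r\times(d-r)}$ at pairwise Hamming distance at least $k/8$. Take $C=0$, $b=0$ and $W=[I,aS]$, where $a^2=c_0\sigma^2r/(mt)$ for a small constant $c_0$. Then $\|aS\|\le1$, so the singular values of $W$ lie in $[1,\sqrt2]$.

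Reveal the heads to the estimator. The divergence between any two instances is at most
$$\frac{mt}{2r\sigma^2}\|W-W'\|_F^2\le2c_0k.$$
By Fano's inequality, every rule for identifying $S$ fails with probability at least $1/2$ on some instance.

Let $\Pi_W$ project onto the row space of $W$. A vector $(0,h)$ is at distance at least $\|h\|/\sqrt2$ from that space. Hence
$$\|\Pi_W-\Pi_{W'}\|_F\ge\|W-W'\|_F/2\ge a\sqrt{k/8}.$$

Given estimated features $\hat f$, let $\hat\Pi$ project onto an $r$-dimensional space containing the vectors $\mathbb E[x\hat f_l]$. Since $\mathbb E[xf_j]=w_j/2$, Bessel's inequality gives
$$\mathcal R\ge\frac1{4r}\|(I-\hat\Pi)W^\top\|_F^2\ge\frac1{8r}\|\hat\Pi-\Pi_W\|_F^2.$$

Identify $S$ by the $\Pi_W$ nearest to $\hat\Pi$. Whenever this rule fails, $\mathcal R\ge a^2k/(256r)=\Omega(\sigma^2dr/mt)$. ∎

### C.3 Proof of Proposition 5

Take a DNF formula with $q$ terms on $n$ variables. Let $\nu_j(a)$ be the affine function that counts the literals of term $j$ falsified by $a\in\{0,1\}^n$. Put $r=q+2$ and $x=(a,h)\in\mathbb R^n\times\mathbb R^r$, and define
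$$s_j=1-2\nu_j(a)+h_j\ \ (j\le q),\qquad s_{q+1}=\sum_{j\le q}f_j-\tfrac12+h_{q+1},\qquad s_r=\tfrac14-f_{q+1}+h_r.$$
Every head is $e_r$. The depth is three and $W$ contains an identity block, so Assumption 2(i) holds with $B=\mathrm{poly}(n,q)$.

Let $M=10(n+q)$. The vector $x_0$ is drawn in one of two modes, each with probability $1/2$.

- *Example mode.* Draw $a$ from the example distribution and set $h=0$.
- *Forced mode.* Set $a=0$, and draw a uniformly random $S\subseteq[r]$ with $|S|\le2$. Let $h_j$ be positive for $j\in S$ and negative otherwise. Its magnitude is $M$ for $j\le q$, $M^2$ for $j=q+1$, and $M^3$ for $j=r$.

Take $\tau=1/(100nM)$. Except with probability $e^{-\Omega(M^2)}$, all coordinates of $\tau\zeta$ have magnitude at most $1/(100n)$. We argue on this event.

In the forced mode, exactly the units in $S$ are active. This gives Assumption 2(ii). Define $g_k=\mathbf 1\{h_k>1,\ h_j<-1\ \forall j\ne k\}$, padded with zeros. Up to exponentially small errors, $\mathbb E[gf^\top]$ is diagonal with entries $\Omega(1/r^2)$. This gives Assumption 3(ii).

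The label $f_r$ can be simulated without knowing the formula. In the forced mode it equals
$$0\ \text{ if }r\notin S,\qquad \tfrac34-h_{q+1}+h_r\ \text{ if }S=\{q+1,r\},\qquad \tfrac14+h_r\ \text{ otherwise}.$$
In the example mode it equals $0$ if the example is labelled true, and $1/4+h_r$ if it is labelled false.

Run the assumed learner on the simulated data. To classify a Boolean input, perturb it as in the example mode and threshold the learned function at $1/8$. The classification error is $O(\epsilon)+e^{-\Omega(M^2)}$.

If $\epsilon\ge2^{-n}$, the exceptional event is negligible over all the samples used. If $\epsilon<2^{-n}$, a lookup table already learns the formula in time $\mathrm{poly}(1/\epsilon)$. ∎

## D Technical Lemmas

**Lemma D.1.** *Let Assumptions 1 and 2 hold.*

*(a) The map $s^*$ is $B^2$-Lipschitz. If $\|U-U^*\|\le1/(2B)$, then (1) has a unique solution, $\|(I-C_UD)^{-1}\|\le2B$ for every gate matrix $D$, and $\|f_U\|_q\le Pq$.*

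*(b) $\Pr(|s_j^*|\le\eta)\le B^2\eta$ for all $\eta>0$, and $1/P\le\mathbb Ef_j^*\le P$.*

*(c) In the setting of Theorem 2, $f_U(x)$ can be computed for $U\in\Theta$ by an iteration with contraction factor $1/2$.*

*Proof.* (a) For any vectors $s,s'$, we have $s^+-s'^+=D(s-s')$ for some gate matrix $D$. So the solution of $s=C^*s^++e$ is a $B$-Lipschitz function of $e$, and it vanishes at $e=0$. This gives the first claim.

For $U$ near $U^*$, move $(C_U-C^*)s^+$ into $e$. The resulting map is a contraction, which gives existence and uniqueness. The bound on the inverse follows from the Neumann series. The moment bound follows from $\|f_U\|\le2B\|W_Ux+b_U\|$.

(b) Let $a=W^\dagger e_j$, so that $\|a\|\le B$. Translating $x$ by $\theta a$ changes the external input of unit $j$ only. It leaves earlier units unchanged and adds $\theta$ to $s_j$.

Condition on $x_0$ and on the part of $\zeta$ orthogonal to $a$. Then $s_j$ is Gaussian with standard deviation $\tau/\|a\|\ge B^{-2}$, which proves the first claim. Combining it with $\Pr(s_j>0)\ge1/B$ gives the lower bound on $\mathbb Ef_j^*$. The upper bound follows from (a).

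(c) Let $C^\flat$ be the first block of $U_0$ with all entries of magnitude at most $\delta$ set to zero. Its support lies inside that of $C^*$, so it is feedforward. It is within $P\delta$ of both $C^*$ and $C_U$. Run the iteration from (a) with $C^\flat$ in place of $C^*$. ∎

**Lemma D.2 (Coefficients on cells).** *Let Assumptions 1 and 2 hold, and let $k\in\{1,2\}$. Suppose that on each cell $F$ is a polynomial of degree at most $k$ in $(s,x_\perp)$. Suppose that one fixed monomial of degree $k$ has a coefficient of magnitude at least $\beta$ on a union of cells of probability at least $1/B$. Then $\beta\le P\|F\|_2$.*

*Proof.* For a fixed $h$ with $\|h\|\le\tau$, a Gaussian change of measure and Cauchy–Schwarz give
$$\mathbb E|F(x+h)|=\mathbb E\Big[|F(x)|\,e^{\langle h,\zeta\rangle/\tau-\|h\|^2/(2\tau^2)}\Big]\le2\|F\|_2. \tag{11}$$

Put $\eta=1/(4rB^5)$, and call $x$ *interior* if $\min_j|s_j(x)|>2B^2\eta$. By Lemma D.1, $x$ is interior with probability at least $1-1/(2B)$. The ball of radius $2\eta$ around an interior point lies in one cell.

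Fix unit vectors $h_1,\dots,h_k$. At an interior point, the mixed difference of $F$ with steps $\eta h_1,\dots,\eta h_k$ equals $\eta^k\partial_{h_1}\cdots\partial_{h_k}F$. Applying (11) to its $2^k$ terms gives
$$\mathbb E\big[\mathbf 1_{\rm interior}\,|\partial_{h_1}\cdots\partial_{h_k}F|\big]\le2^{k+1}\eta^{-k}\|F\|_2. \tag{12}$$

Fix an orthonormal basis of the row space of $W$. Add to it the at most two columns of $O_\perp$ that occur in the monomial, and call the resulting set $\mathcal H$. It has at most $r+2$ elements and does not depend on the cell.

On a cell with gate matrix $D$,
$$x=W^\dagger((I-CD)s-b)+O_\perp x_\perp.$$
So the derivative in any variable of the monomial is a directional derivative along a vector in $\mathrm{span}\,\mathcal H$ of norm at most $B(1+B)$. On the given cells, therefore,
$$\beta\le P\sum_{h_1,\dots,h_k\in\mathcal H}|\partial_{h_1}\cdots\partial_{h_k}F|.$$
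The interior points of these cells have probability at least $1/(2B)$. Integrate over them and apply (12). ∎

**Lemma D.3** (Tropp [24, Theorem I]). *Let $S_1,\dots,S_N$ be independent centered $p\times p$ random matrices with $p\ge2$, and let $Z=\sum_iS_i$. Then*
$$\big(\mathbb E\|Z\|^2\big)^{1/2}\le c\sqrt{\log p}\ \max\big(\|\mathbb EZZ^\top\|,\|\mathbb EZ^\top Z\|\big)^{1/2}+c\log p\ \big(\mathbb E\max_i\|S_i\|^2\big)^{1/2}.$$

We use this together with the elementary bound $(\mathbb E\max_i\|S_i\|^2)^{1/2}\le e\max_i\|S_i\|_q$ for $q=\max(2,\log N)$.
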